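# The Limit Problem and a Pointwise Maximum Principle for Neutral Type Problems of Optimal Control with Perturbed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonlinear neutral control systems with several variable delays, a bounded smooth right-hand side and a fixed time interval, the limits of trajectories under $C^1$-small perturbations of the delays are described exactly: the distributions of the delayed velocities can be coupled in an arbitrary way. For constant delays, $C^\infty$-small perturbations already produce all these limits. For the resulting problem of optimal transport type, an existence theorem and a pointwise maximum principle with Kantorovich potentials are proved without convexity assumptions. The same principle is necessary in the unperturbed problem for every single delay and for a $C^1$-residual set of tuples of delays, but not for all tuples.

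---

Let $J=[0,T]$ and $T_0>0$. Let $U$ be a compact metric space, and let $\varphi:[-T_0,0]\to R^n$ and $Q=(q^0,\ldots,q^l)^T:R^n\to R^{l+1}$ be continuously differentiable. We fix $\tau\in C^1(J)$ with $-T_0\le\tau(t)\le t$, $\dot\tau(t)>0$. By $D$ we denote the open subset of $C^1(J)^k$ formed by the tuples $\eta=(\eta_1,\ldots,\eta_k)$ with

$$-T_0<\eta_i(t)<t,\qquad \dot\eta_i(t)>0 .$$

Put $\gamma=\tau^{-1}$, $\sigma_i=\eta_i^{-1}$ and $h=\min_{i,t}(t-\eta_i(t))$. A term containing $\gamma(t)$ or $\sigma_i(t)$ is zero wherever that function is undefined.

We write $w=(y_1,\ldots,y_k,u)\in R^{kn}\times U$. Two assumptions are made on the function $f(t,x_1,x_2,w)\in R^n$:

1) it is continuous and bounded on $J\times R^{2n}\times R^{kn}\times U$;

2) the derivatives $f_{x_1},f_{x_2},f_{y_1},\ldots,f_{y_k}$ exist and are continuous and bounded.

A tuple $\eta\in D$ and a measurable control $u:J\to U$ determine the problem

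$$\dot x(t)=f\big(t,x(t),x(\tau(t)),\dot x(\eta_1(t)),\ldots,\dot x(\eta_k(t)),u(t)\big),\quad t\in J,\qquad(1)$$

$$x(t)=\varphi(t),\quad t\in[-T_0,0].\qquad(2)$$

This covers the quasi-linear right-hand sides $\sum_i A_i(t,v)y_i+f_0(t,x_1,x_2,u)$, where the $A_i$ are continuous, $(u,v)$ ranges over a compact set and $f_0$ satisfies 1), 2). Indeed, the method of steps bounds all velocities, locally uniformly in $\eta$, and $f$ may be cut off beyond that bound.

Let $Y$ be a closed ball about the origin containing the values of $f$ and $\dot\varphi$, and let $W=Y^k\times U$. All curves $x$ below are absolutely continuous and satisfy (2). We put $f^x(t,w)=f(t,x(t),x(\tau(t)),w)$.

<u>DEFINITION 1</u>. $X(\eta)\subset C(J,R^n)$ is the set of curves which satisfy (1) almost everywhere for some control.

<u>DEFINITION 2</u>. Let $x$ be a curve and $\pi=(\pi_t)_{t\in J}$ a measurable family of probability measures on $W$. Let $\pi^i_t$ and $\nu_t$ be the distributions of $y_i$ and of $f^x(t,w)$ under $\pi_t$, and put $\nu_t=\delta_{\dot\varphi(t)}$ for $t<0$. The family $\pi$ is *consistent* with $x$ if

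$$\pi^i_t=\nu_{\eta_i(t)}\quad\text{for almost all } t\in J,\quad i=1,\ldots,k.\qquad(3)$$

If, in addition, $\dot x(t)=\int f^x(t,w)\,\pi_t(dw)$ almost everywhere, then $(x,\pi)$ is a *generalized element*. The set of such curves $x$ is denoted by $X^*(\eta)$.

Thus (3) prescribes the distribution of each delayed velocity and leaves their joint distribution free. A solution of (1) is a generalized element with Dirac measures $\pi_t$. We call such elements *ordinary*.

<u>DEFINITION 3</u>. The following norms are *suitable* for $\eta$:

- the norm of $C^1$, always;
- the norms of $C^{1,\kappa}$, $\kappa<1$, if $\eta\in C^2$;
- the norms of all $C^r$, $r\ge1$, if every $\eta_i$ is affine, in particular for constant delays.

<u>DEFINITION 4</u>. The tuple $\eta$ is *regular* if $X(\eta)$ is dense in $X^*(\eta)$ for all data $n,U,\tau,\varphi,f$ of the above kind.

<u>DEFINITION 5</u>. A curve is *admissible* if $q^j(x(T))=0$, $j=1,\ldots,l$. A generalized element $(\tilde x,\tilde\pi)$ with admissible $\tilde x$ is *locally optimal relative to a set of curves* $\mathcal X$ if $q^0(\tilde x(T))\le q^0(x(T))$ for all admissible $x\in\mathcal X$ in some uniform neighbourhood of $\tilde x$.

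We ask what becomes of the minimum of $q^0(x(T))$ when the delays are known only up to an arbitrarily small error, and which maximum principle governs it.

<u>THEOREM 1</u>. *The set $X^\ast(\eta)$ is compact and depends continuously on $\eta\in D$ in the Hausdorff metric. A curve belongs to $X^\ast(\eta)$ if and only if it is a uniform limit of curves $x^m\in X(\eta^m)$ with $\eta^m\to\eta$ in $C^1$. The $\eta^m$ can be chosen to converge in every norm suitable for $\eta$.*

<u>COROLLARY</u>. *Fix a norm suitable for $\eta$. As $\varepsilon\to0$, the number*

$$\inf\{q^0(x(T)):\ x\in X(\eta'),\ \|\eta'-\eta\|\le\varepsilon,\ |q^j(x(T))|\le\varepsilon,\ j=1,\ldots,l\}$$

*tends to the infimum of $q^0(x(T))$ over the admissible curves of $X^\ast(\eta)$. The latter is attained whenever such curves exist.*

The *graph of* $\eta$ has the vertex set $J$, and an edge joining $t$ to $\eta_i(t)$ for each pair $(t,i)$ with $\eta_i(t)\ge0$. Two parallel edges count as a cycle.

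<u>THEOREM 2</u>. *a) The regular tuples form a residual subset of $D$. For $k=1$ every $\eta$ is regular.*

*b) If $\eta$ is regular, the points lying on cycles of its graph form a null set. For affine $\eta_i$ the converse is also true.*

*c) Two incommensurable constant delays $h_1,h_2$ form a regular tuple if and only if $T\le h_1+h_2$.*

<u>THEOREM 3</u>. *Let $(\tilde x,\tilde\pi)$ be a generalized element for $\eta$, locally optimal relative to one of the following sets:*

*a) $X^\ast(\eta)$;*

*b) the union of the $X(\eta')$ over a ball about $\eta$ in a suitable norm;*

*c) $X(\eta)$, where $\eta$ is regular.*

*Then there are a row $\lambda=(\lambda_0,\ldots,\lambda_l)\ne0$ with $\lambda_0\le0$, a solution $\chi(t),\psi(t,y)$ of the system*

$$\begin{cases}\dot\chi(t)=-B_1(t)-B_2(\gamma(t))\dot\gamma(t),\qquad \chi(T)=\lambda Q_x(\tilde x(T)),\\[2pt] \psi(t,y)=\chi(t)+\sum_{i}C_i(\sigma_i(t),y)\dot\sigma_i(t),\end{cases}\qquad(4)$$

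*and bounded functions $P_i:J\times Y\to R^1$, measurable in $t$ and uniformly Lipschitz in $y$, with the following property. For almost all $t$, the measure $\tilde\pi_t$ is concentrated on the points where*

$$H(t,w)=\chi(t)\tilde f(t,w)+\sum_{i}P_i\big(\sigma_i(t),\tilde f(t,w)\big)\dot\sigma_i(t)-\sum_{i}P_i(t,y_i)\qquad(5)$$

*attains its maximum over $W$.*

*Conversely, suppose that $f$ does not depend on $x_1,x_2$ and that $Q$ is affine. Then an admissible element satisfying these conditions with $\lambda_0<0$ is optimal among all admissible generalized elements.*

Here $\tilde f=f^{\tilde x}$, and the derivatives of $f$ are taken at the same arguments. Further,

$$B_j(t)=\int\psi(t,\tilde f(t,w))\tilde f_{x_j}(t,w)\,\tilde\pi_t(dw),\qquad C_i(t,y)=\int\psi(t,\tilde f(t,w))\tilde f_{y_i}(t,w)\,\tilde\pi_t(dw\mid y_i=y).$$

For an ordinary element these integrals disappear. The point $(\dot{\tilde x}(\eta_1(t)),\ldots,\dot{\tilde x}(\eta_k(t)),\tilde u(t))$ then maximizes (5) jointly in the control and the delayed velocities.

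<u>EXAMPLE 1</u>. Let $\varphi=0$, $|u|\le1$, $|v|\le1$, and minimize $x^4(T)$ for the quasi-linear system

$$\dot x^1=u,\quad \dot x^2=\dot x^1(\eta_1),\quad \dot x^3=\dot x^1(\eta_2),\quad \dot x^4=v\,[\dot x^2(\eta_2)-\dot x^3(\eta_1)].$$

For constant delays $h_1,h_2$ every control gives $x^4\equiv0$. In a generalized element, let $u=\pm1$ with equal probabilities. For $t>h_1+h_2$ each term in the bracket is then $\pm1$ with equal probabilities, and (3) allows the two terms to be coupled with opposite signs. So for $T>h_1+h_2$ the generalized minimum is $-2(T-h_1-h_2)$.

By Theorem 1, this value is approached under $C^\infty$-small perturbations of the delays. For the fixed delays all ordinary elements are optimal, but by the last part of Theorem 3 none of them satisfies its conditions. Hence regularity cannot be dropped in case c).

<u>EXAMPLE 2</u>. Let $T=2$, $\varphi=0$, $|u|\le1$, and minimize $x^2(2)$ for

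$$\dot x^1=u,\qquad \dot x^2=2[\dot x^1(t-1)]^2-u^2 .$$

An optimal control vanishes on $[0,1]$. There the classical Hamiltonian equals $u^2$, so the classical maximum condition fails. With $\chi=(0,-1)$ and $P_1=-2(y^1)^2$, the function (5) equals $-u^2$ on $[0,1]$ and $u^2$ on $(1,2]$. It selects exactly the optimal controls.

We pass to the proofs, which use four standard facts.

(F1) Let $Z$ be a compact metric space. The measurable families $(\mu_t)_{t\in J}$ of probability measures on $Z$, with weak convergence of $dt\,\mu_t(dz)$, form a compact metrizable space. Dirac families are dense in it. Integrals of bounded functions that are measurable in $t$ and continuous in $z$ depend continuously on the family [3].

(F2) The Kantorovich distance $\rho(\mu,\mu')$ is the least mean distance over all couplings of $\mu$ and $\mu'$. It equals the supremum of $\int P\,d(\mu-\mu')$ over 1-Lipschitz $P$, and optimal couplings can be selected measurably. Between two empirical measures of $N$ points it is attained by a permutation [13].

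(F3) Let $p$ be a measurable map of $[-T_0,T]$ into a compact metric space, and let $\eta^m\to\eta$ in $D$. Then $\int_J d\big(p(\eta_i^m(t)),p(\eta_i(t))\big)dt\to0$. This follows from Lusin's theorem.

(F4) Let $e,r\ge0$ be integrable, $e(t)=0$ for $t<0$, and $e(t)\le r(t)+L\sum_ie(\eta_i(t))$ on $J$. Then $\int_Je\le C\int_Jr$, where $C$ depends on $L$ and is locally bounded in $\eta$. This follows by integrating over successive intervals of length $h$.

We first represent generalized elements by objects that do not depend on $f$. Let $\Omega$ be the set of *trees* $\omega=(\omega_\alpha)$, where $\omega_\alpha\in U$ and $\alpha$ runs over the finite words in the letters $1,\ldots,k$. It is compact in the metric

$$d(\omega,\omega')=\sum_\alpha(2k)^{-|\alpha|}d(\omega_\alpha,\omega'_\alpha).$$

Put $(s_i\omega)_\alpha=\omega_{i\alpha}$ and identify $\omega$ with $(\omega_\emptyset,s_1\omega,\ldots,s_k\omega)$. Fix a base point $u_*\in U$, and let $\omega_*$ be the tree all of whose entries are $u_*$.

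Let $M(\eta)$ be the convex set of families $\mu$ on $\Omega$ such that

$$s_i\omega\ \text{ has the distribution }\ \mu_{\eta_i(t)}\ \text{ under }\ \mu_t\quad\text{for almost all } t\in J \text{ and all } i,\qquad(6)$$

where $\mu_t=\delta_{\omega_*}$ for $t<0$. The *tree of a control* $u$ is defined by

$$\omega(t)=\big(u(t),\omega(\eta_1(t)),\ldots,\omega(\eta_k(t))\big),\qquad \omega(t)=\omega_*\ \text{ for } t<0 .$$

The corresponding Dirac families form a subset $O(\eta)\subset M(\eta)$.

Define $F(t,x,\omega)=\dot\varphi(t)$ for $t<0$, and for $t\in J$ put

$$F(t,x,\omega)=f^x(t,w(t,\omega)),\qquad w(t,\omega)=\big(F(\eta_1(t),x,s_1\omega),\ldots,F(\eta_k(t),x,s_k\omega),\omega_\emptyset\big).$$

The recursion ends after at most $T/h+1$ steps. So $F$ is a bounded function of finitely many values $x(s)$, $s\le t$, with bounded continuous derivatives. Hence, for every family $\mu$, the retarded equation

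$$\dot x(t)=\int F(t,x,\omega)\,\mu_t(d\omega)\qquad(7)$$

with condition (2) has a unique solution $x(\eta,\mu)$.

<u>LEMMA 1</u>. *i) The solution $x(\eta,\mu)$ is jointly continuous in $(\eta,\mu)$.*

*ii) For a fixed curve $x$, the consistent families $\pi$ are exactly the distributions of $w(t,\omega)$ under the families $\mu\in M(\eta)$. Given $\pi$, one can choose $\mu$ so that, conditionally on $w(t,\omega)=w$, the tree $s_i\omega$ has the distribution $\mu_{\eta_i(t)}(\,\cdot\mid F(\eta_i(t),x,\cdot)=y_i)$.*

*iii) $X(\eta)$ and $X^\ast(\eta)$ are the images of $O(\eta)$ and $M(\eta)$ under $\mu\mapsto x(\eta,\mu)$.*

<u>PROOF</u>. i) Let $\eta^m\to\eta$ and $x^m\to x$ uniformly. The corresponding functions $F$ converge uniformly in $\omega$ for each $t$, except at the finitely many $t$ that some composition of the $\eta_i$ sends to $0$. The solutions of (7) are uniformly Lipschitz. So (F1) and uniqueness give the assertion.

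ii) Clearly (6) implies (3). Conversely, let $\pi$ be consistent. Put $K_t(\cdot\mid y)=\delta_{\omega_*}$ for $t<0$, and define step by step

$$K_t(\cdot\mid y)=\int\delta_u\otimes\bigotimes_{i}K_{\eta_i(t)}(\cdot\mid y_i)\ \pi_t\big(dw\mid f^x(t,w)=y\big),\qquad \mu_t=\int K_t(\cdot\mid y)\,\nu_t(dy).$$

Then (3) gives (6). By induction on the steps, $K_t(\cdot\mid y)$ is concentrated on $\{F(t,x,\cdot)=y\}$ for almost all $t$ and $\nu_t$-almost all $y$. Therefore the point $w$ used in the construction equals $w(t,\omega)$ almost surely. This proves both statements.

iii) For $X^*(\eta)$ this follows from ii). For $X(\eta)$ it follows by substituting (1) into itself. ∎

<u>LEMMA 2</u>. *Let $\eta^m\to\eta$ in $D$. Let $z^m:[-T_0,T]\to\Omega$ be measurable and equal to $\omega_\ast$ for $t<0$. Suppose that $\delta_{z^m}\to\mu\in M(\eta)$ and*

$$\int_{\{\eta_i\ge0\}}d\big(s_iz^m(t),z^m(\eta^m_i(t))\big)\,dt\to0,\qquad i=1,\ldots,k.\qquad(8)$$

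*Then the trees $\omega^m$ of the controls $u^m=z^m_\emptyset$, formed with the delays $\eta^m$, satisfy $\delta_{\omega^m}\to\mu$.*

<u>PROOF</u>. By (F1) and (6), $\int_{\{\eta_i<0\}}d(s_iz^m(t),\omega_*)dt\to0$. So (8) also holds with the integral taken over $J$. The function $e=d(z^m,\omega^m)$ satisfies

$$e(t)\le\frac1{2k}\sum_i\Big[d\big(s_iz^m(t),z^m(\eta_i^m(t))\big)+e(\eta^m_i(t))\Big].$$

By (F4), $\int_Je\to0$. ∎

The next lemma corrects inconsistent families. Let $Z$ be a compact metric space, and let $b:J\times Z^k\times U\to Z$ be continuous and uniformly Lipschitz in the $Z$-variables. For a family $\pi$ on $Z^k\times U$, let $\nu_t$ be the distribution of $b(t,\cdot)$ under $\pi_t$. For $t<0$ the measures $\nu_t$ are prescribed. Put

$$\Delta(\pi)=\sum_i\int_J\rho(\pi^i_t,\nu_{\eta_i(t)})\,dt .$$

<u>LEMMA 3</u>. *For every $\pi$ there is a family $\pi'$ with $\Delta(\pi')=0$ and $\int_J\rho(\nu_t,\nu'_t)dt\le C\Delta(\pi)$. The constant $C$ is independent of $\pi$ and locally bounded in $\eta$.*

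<u>PROOF</u>. We construct $\pi'$ on successive intervals of length $h$, so that $\nu'_{\eta_i(t)}$ is already known. Select optimal couplings of $\pi^i_t$ and $\nu'_{\eta_i(t)}$. Draw $(z_1,\ldots,z_k,u)$ from $\pi_t$, and then draw each $z_i'$ from the $i$-th coupling conditioned on $z_i$. Let $\pi'_t$ be the distribution of $(z_1',\ldots,z_k',u)$.

Then $\Delta(\pi')=0$. The function $e(t)=\rho(\nu_t,\nu'_t)$ satisfies

$$e(t)\le L\sum_i\big[\rho(\pi^i_t,\nu_{\eta_i(t)})+e(\eta_i(t))\big],$$

where $L$ is the Lipschitz constant of $b$. Now apply (F4). ∎

The following lemma is the source of the arbitrary couplings. It gives one colouring of an interval on which every permutation of the colours is nearly realized by a diffeomorphism close to the identity.

<u>LEMMA 4</u>. *Let $N,r\ge1$ be integers and $0<\varepsilon<1$. There is a step function $c:(0,1)\to\{1,\ldots,N\}$, taking each value on a set of measure $1/N$, with the following property. For every permutation $g$ of $\{1,\ldots,N\}$ there is $\phi_g\in C_0^\infty(0,1)$ such that $\|\phi_g\|_{C^r}<\varepsilon$ and*

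$$c(\theta+\phi_g(\theta))=g(c(\theta))\quad\text{outside a set of measure less than }\varepsilon .$$

<u>PROOF</u>. Put $p=N!$ and enumerate the permutations as $e(a)$, $a\in\mathbb Z/p\mathbb Z$. Choose $m$ with $(1-1/p)^m<\varepsilon/2$, and put $\varepsilon_1=\varepsilon/(4m)$. We shall choose scales $1=\ell_0>\ell_1>\dots>\ell_m$ such that each $\ell_{j-1}/\ell_j$ is an integer multiple of $p$. The digits

$$a_j(\theta)=\lfloor\theta/\ell_j\rfloor \bmod p,\qquad j=1,\ldots,m,$$

are then independent and uniformly distributed. Put $c_j=e(a_1)\cdots e(a_j)$, and let $c$ be the value of the permutation $c_m$ at $1$. Then $c$ is uniformly distributed.

Fix $g$. Starting from $c_0=c_0'=\mathrm{id}$, define integers $b_j\in\{0,\ldots,p-1\}$ and permutations $c_j'$ by

$$c'_{j-1}e(b_j)=g\,c_{j-1}e(0),\qquad c'_j=c'_{j-1}e(a_j+b_j).$$

If $a_j=0$, then $c_j'=gc_j$. If $c'_{j-1}=gc_{j-1}$, then $b_j=0$ and again $c'_j=gc_j$. Hence $c'_m=gc_m$ as soon as one digit vanishes, that is, outside a set of measure less than $\varepsilon/2$.

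The number $b_j$ depends only on $a_1,\ldots,a_{j-1}$. So it is constant on the intervals of the grid $\ell_{j-1}\mathbb Z$. Let $\beta_j$ be a smooth function that vanishes near this grid and equals $b_j$ at distance at least $\varepsilon_1\ell_{j-1}$ from it. It can be fixed before $\ell_j$ is chosen. Take $\ell_j$ so small that

$$2p\ell_j<\varepsilon_1\ell_{j-1},\qquad \ell_j\|\beta_j\|_{C^r}<\varepsilon/m\quad\text{for all } g,$$

and set $\phi_g=\sum_j\ell_j\beta_j$.

Let $\theta$ be at distance at least $\varepsilon_1\ell_{j-1}$ from $\ell_{j-1}\mathbb Z$ for every $j$. This excludes a set of measure at most $\varepsilon/2$. Then $\phi_g(\theta)=\sum_j\ell_jb_j$. The terms with index less than $j$ are multiples of $p\ell_j$, so they do not affect the $j$-th digit. The terms with index greater than $j$ add up to less than $\varepsilon_1\ell_j$, so they cause no carry. Consequently $a_j(\theta+\phi_g(\theta))=a_j(\theta)+b_j$ for all $j$, and $c_m(\theta+\phi_g(\theta))=c'_m(\theta)$. ∎

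To apply Lemma 4 we need small intervals that the delays map onto one another. We use the theorem of Connes, Feldman and Weiss [10]. If a countable amenable group acts on a standard measure space and preserves null sets, then, outside an invariant null set, its orbit relation is an increasing union of Borel equivalence relations with finite classes.

<u>LEMMA 5</u>. *For every $\eta\in D$ there are tuples $\bar\eta^m$, finite families $\mathcal T^m$ of disjoint open subintervals of $J$ (tiles), and subfamilies $\mathcal T^m_i\subset\mathcal T^m$ such that:*

*i) $\bar\eta^m\to\eta$ in every suitable norm, and $\bar\eta^m=\eta$ if the $\eta_i$ are affine;*

*ii) the largest length of a tile tends to $0$, and the total length tends to $T$;*

*iii) $\bar\eta^m_i$ maps each tile of $\mathcal T^m_i$ affinely onto a tile, and the measure of the part of $\{\eta_i\ge0\}$ not covered by $\mathcal T_i^m$ tends to $0$.*

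<u>PROOF</u>. If the $\eta_i$ are not all affine, divide $J$ into $2^m$ equal intervals. Let $p_m:J\to J$ be the continuous function that fixes the division points, is constant on the initial fraction $1-1/m$ of each interval, and is affine on the rest. Put

$$\bar\eta^m_i(t)=\eta_i(0)+\int_0^t\dot\eta_i(p_m(s))\,ds .$$

Then $\bar\eta^m\to\eta$ in $C^1$. If $\eta\in C^2$, the difference of the derivatives is $O(2^{-m})$ and has Lipschitz constant $O(m)$. Its Hölder seminorm is therefore $O(2^{-m(1-\kappa)}m^\kappa)$. This proves i).

Fix a large $m$ and omit it from the notation. Outside a closed set $S_0\supset\{0,T\}$ of measure at most $T/m$, each $\bar\eta_i$ coincides locally with one of finitely many affine maps. These maps generate a countable group $\Gamma$ acting on $R^1$. It is solvable, hence amenable.

Let $\mathcal R$ be one of the finite relations given by the quoted theorem. Let $S\subset J$ consist of $S_0$, the exceptional null set, the fixed points of nontrivial elements of $\Gamma$, and the points $t$ with $(t,\bar\eta_i(t))\notin\mathcal R$ for some $i$. If $\mathcal R$ is taken far enough along the increasing sequence, then $|S|\le2T/m$. The graph of $\bar\eta$ restricted to $J\setminus S$ has finite components.

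A component with leftmost point $t$ has the form $\{gt:g\in E\}$ for a unique finite set $E\subset\Gamma$. Its *type* is $E$ together with the list of triples $(g,i,g')$, $g,g'\in E$, for which $\bar\eta_i(gt)=g't$. Since $t$ has trivial stabilizer, each such triple gives $\bar\eta_i\circ g=g'$ near $t$.

There are countably many types. The sets $gB$, where $B$ is the Borel set of leftmost points of one type and $g\in E$, partition $J\setminus S$. Choose finitely many types and compact subsets $K\subset B$ so that the sets $gK$ cover $J\setminus S$ up to measure $1/m$. These compact sets are disjoint, so they lie at positive distances from one another.

For each $K$, take the intervals $I$ of a very fine grid that meet $K$. Declare the intervals $gI$, $g\in E$, to be tiles. Put $gI$ into $\mathcal T_i$ when the type contains a triple $(g,i,g')$. If the grid is fine enough, the tiles are disjoint, lie in $J$ and are shorter than $1/m$, and $\bar\eta_i\circ g=g'$ on $I$.

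Almost every $t\in gK$ with $\bar\eta_i(t)\in J\setminus S$ is covered by $\mathcal T_i$. So the uncovered part of $\{\bar\eta_i\ge0\}$ has measure at most $|S|+1/m+|\bar\eta_i^{-1}(S)|=O(1/m)$. Since $\bar\eta_i\to\eta_i$, this gives iii). ∎

<u>PROOF OF THEOREM 1</u>. By Lemma 1 it suffices to prove the corresponding statements for $M(\eta)$ and $O(\eta)$.

Condition (6) means that, for all continuous $\beta$,

$$\int_J\!\int\beta(t,s_i\omega)\,\mu_t(d\omega)\,dt=\int_{\eta_i(J)}\!\int\beta(\sigma_i(t),\omega)\,\mu_t(d\omega)\,\dot\sigma_i(t)\,dt .$$

This identity is preserved when $\eta^m\to\eta$ in $C^1$ and $\mu^m\to\mu$. Hence $M(\eta)$ is compact, and limits of elements of $M(\eta^m)$, in particular of $O(\eta^m)$, belong to it.

Now let $\mu\in M(\eta)$ and $\eta^m\to\eta$. Apply Lemma 3 with the delays $\eta^m$, with $Z=\Omega$, and with $b$ the identification of $\Omega^k\times U$ with $\Omega$. By (F3), the defect $\Delta$ of $\mu$ tends to zero. So $\mu$ is a limit of elements of $M(\eta^m)$. Thus $M$ is continuous.

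It remains to approximate $\mu\in M(\eta)$ by trees of controls. Take the objects of Lemma 5. For a tile $I$, let $\iota_I:(0,1)\to I$ be the increasing affine bijection, and let $\mu_I$ be the mean of $\mu_t$ over $I$. Choose one number $N$ and trees $\omega_{I,1},\ldots,\omega_{I,N}$ whose empirical measure is within $1/m$ of $\mu_I$, for every tile $I$.

Let $I\in\mathcal T^m_i$ and $I'=\bar\eta^m_i(I)$. By (6), the image of $\mu_I$ under $s_i$ is the mean of $\mu_{\eta_i(t)}$ over $I$. Since $\bar\eta_i^m$ is affine on $I$, the measure $\mu_{I'}$ is the mean of $\mu_{\bar\eta^m_i(t)}$ over $I$. The map $s_i$ is $2k$-Lipschitz. So (F2) gives a permutation $g=g_{I,i}$ with

$$\frac1N\sum_{a=1}^Nd\big(s_i\omega_{I,a},\omega_{I',g(a)}\big)\le\frac{2k+1}m+\frac1{|I|}\int_I\rho\big(\mu_{\eta_i(t)},\mu_{\bar\eta^m_i(t)}\big)dt.\qquad(9)$$

Apply Lemma 4 with this $N$, with $r=m$ and with some $\varepsilon<1/m$. Define

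$$z^m(\iota_I(\theta))=\omega_{I,c(\theta)}\quad(I\in\mathcal T^m),\qquad \eta^m_i(\iota_I(\theta))=\iota_{I'}\big(\theta+\phi_{g_{I,i}}(\theta)\big)\quad(I\in\mathcal T^m_i).$$

Elsewhere put $z^m=\omega_*$ and $\eta_i^m=\bar\eta^m_i$. The tiles are already fixed, so $\varepsilon$ can be taken so small that $\|\eta^m-\bar\eta^m\|_{C^m}<1/m$. Then $\eta^m\to\eta$ in every suitable norm.

By Lemma 5 ii), $\delta_{z^m}\to\mu$. On a tile $I\in\mathcal T_i^m$, the mean of $d(s_iz^m(t),z^m(\eta_i^m(t)))$ exceeds the left side of (9) by at most $\varepsilon\operatorname{diam}\Omega$. Multiply by $|I|$ and sum over these tiles. Using (F3) and Lemma 5 iii), we obtain (8). By Lemma 2, $\mu$ is a limit of elements of $O(\eta^m)$. ∎

The Corollary follows at once, since all the curves are uniformly Lipschitz and $Q$ is continuous.

<u>PROOF OF THEOREM 2</u>. We first show that

$$\eta\ \text{ is regular}\iff O(\eta)\ \text{ is dense in }\ M(\eta)\ \text{ for all }\ U,\ u_*.\qquad(10)$$

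The implication from right to left is Lemma 1. For the converse, consider the functions $p\big(t,(e(\omega_\alpha))_{|\alpha|\le r}\big)$, where $p$ is a polynomial and $e$ is a continuous vector function on $U$. They are dense in $C(J\times\Omega)$. Given finitely many of them, we may take $e$ and $r$ common to all. Form the system

$$\dot x_\emptyset=e(u),\qquad \dot x_{i\alpha}(t)=\dot x_\alpha(\eta_i(t))\quad(|\alpha|<r),\qquad \dot\varphi_\alpha=e(u_*).$$

For each $p$, add a coordinate with zero initial function whose velocity is $p$ of $t$ and these right-hand sides. Cut off so that 1), 2) hold. For $\mu\in M(\eta)$, the final value of that coordinate is $\iint p\,d\mu_t\,dt$. So regularity yields elements of $O(\eta)$ with nearly the same integrals. This proves (10).

a) Let $U$ be the Cantor set with a fixed base point. The map $\eta\mapsto\overline{O(\eta)}$ is lower semicontinuous. To see this, apply Lemma 2 and (F3), with every $z^m$ equal to the tree of a given control.

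By Fort's theorem [11], a lower semicontinuous map into the nonempty compact subsets of a metric space is continuous on a residual set. At a point of continuity, the approximation constructed in the proof of Theorem 1 gives $\overline{O(\eta)}=M(\eta)$.

Every compact metric space is a continuous image of the Cantor set. The map has a Borel section, and both can be chosen to respect the base points. Applying the section entrywise lifts a family $\mu$, and applying the map entrywise brings its approximations back. So all these points of continuity are regular.

Now let $k=1$ and $\mu\in M(\eta)$. By (F1), choose $z^m$ on $J\cap(\eta_1(T),T]$ with $\delta_{z^m}\to\mu$ there. Extend it to $J$ by $z^m(\eta_1(t))=s_1z^m(t)$. By (6), $\delta_{z^m}\to\mu$ on $J$. Lemma 2 applies with $\eta^m=\eta$.

b) Suppose that the points on cycles have positive measure. Then there are a set $B$ of positive measure and a fixed sequence of maps $\eta_i^{\pm1}$ that traces a simple cycle $t,g_1t,\ldots,g_pt=t$ from each $t\in B$. Shrinking $B$, we make the sets $g_1B,\ldots,g_pB$ disjoint.

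Put $\epsilon_i(t)=-1$ if $(t,i)$ is the first edge of one of these cycles, and $\epsilon_i(t)=1$ otherwise. Each of these cycles then has exactly one negative edge. Take $U=\{-1,0,1\}$ and $u_*=0$. Define $\omega(t)=\omega_*$ for $t<0$, and

$$\omega(t)=\big(1,\ \epsilon_1(t)\omega(\eta_1(t)),\ldots,\epsilon_k(t)\omega(\eta_k(t))\big),\qquad \mu_t=\tfrac12\big(\delta_{\omega(t)}+\delta_{-\omega(t)}\big).$$

Then $\mu\in M(\eta)$. Suppose that the trees of controls $u^m$ converge to $\mu$. Then $|u^m|\to1$ in measure, and $u^m(\eta_i)-\epsilon_iu^m\to0$ in measure on $\{\eta_i\ge0\}$. Going round the cycles gives $2u^m\to0$ in measure on $B$, a contradiction.

Conversely, let the $\eta_i$ be affine and let the points on cycles form a null set. Include this set in $S$ in the proof of Lemma 5. The graph whose vertices are the tiles, with an edge from $I$ to $\eta_i(I)$ for each $I\in\mathcal T_i^m$, is then a forest. Renumbering the $\omega_{I,a}$ successively along the forest, we make every permutation in (9) the identity. For the identity we may take $\phi_g=0$, so that $\eta^m=\eta$.

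c) If $T>h_1+h_2$, the points $t,\ t-h_1,\ t-h_1-h_2,\ t-h_2$ form a cycle for every $t>h_1+h_2$. If $T\le h_1+h_2$, the edges within $(0,T)$ are distinct steps of the rotation by $h_1$ modulo $h_1+h_2$. This rotation has no periodic points. It remains to apply b). ∎

<u>PROOF OF THEOREM 3</u>. Let $\tilde\mu\in M(\eta)$ correspond to $\tilde\pi$ as in the second statement of Lemma 1 ii).

*Step 1: the multipliers.* For $\mu\in M(\eta)$, let $\delta x_\mu$ vanish for $t\le0$ and solve

$$\frac{d}{dt}\delta x(t)=\int F_x(t,\tilde x,\omega)\delta x\ \tilde\mu_t(d\omega)+\int F(t,\tilde x,\omega)\,(\mu_t-\tilde\mu_t)(d\omega).\qquad(11)$$

Put $e_0=(1,0,\ldots,0)^T$. The set

$$K=\{Q_x(\tilde x(T))\,\delta x_\mu(T)+re_0:\ \mu\in M(\eta),\ r\ge0\}$$

is convex and contains $0$. We claim that $0$ is not an interior point.

Suppose it is. Then some points of $K$, given by $(\mu^j,r_j)$, $j=1,\ldots,l+2$, are the vertices of a simplex containing a ball $\{|\xi|\le a\}$. Let $\beta_j(\xi)$ be the barycentric coordinates, and put

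$$\mu^\xi=(1-\varepsilon)\tilde\mu+\varepsilon\sum_j\beta_j(\xi)\mu^j,\qquad x^\xi=x(\eta,\mu^\xi).$$

Gronwall's inequality applied to (7) gives $x^\xi=\tilde x+\varepsilon\sum_j\beta_j(\xi)\delta x_{\mu^j}+o(\varepsilon)$, uniformly in $t$ and $\xi$. Fix $\varepsilon$ so small that all $x^\xi$ lie in the open neighbourhood of optimality, and that the continuous map

$$\Phi(\xi)=\varepsilon^{-1}\big[Q(x^\xi(T))-Q(\tilde x(T))\big]+\sum_j\beta_j(\xi)r_je_0$$

satisfies $|\Phi(\xi)-\xi|<a/2$ on the ball. By Brouwer's theorem, $\Phi(\xi)=-ae_0/2$ for some $\xi$. The curve $x^\xi$ is then admissible and has a smaller cost than $\tilde x$. This is a contradiction in case a).

In cases b) and c) the same argument applies once we approximate $x^\xi$, uniformly in $\xi$, by ordinary solutions depending continuously on $\xi$. Put $\mu^0=\tilde\mu$. Consider the control set $U^{l+3}\times[0,1]$ with base point $(u_*,\ldots,u_*,0)$, and the family

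$$\hat\mu_t=\mu^0_t\otimes\dots\otimes\mu_t^{l+2}\otimes\vartheta_t .$$

Here $\vartheta_t$ is the distribution of the tree of a constant control $\theta$, with $\theta$ uniform on $[0,1]$. The family $\hat\mu$ satisfies (6). So it is the limit of the trees of controls $(u^{m,0},\ldots,u^{m,l+2},\theta^m)$, formed with delays $\eta^m$. In case b) the $\eta^m$ come from the proof of Theorem 1. In case c) we take $\eta^m=\eta$, by (10).

After a uniformly small change, all level sets of $\theta^m$ are null. For this, round $\theta^m$ to finitely many values in $[0,1)$ and add a small multiple of $t$.

Divide $[0,1]$ into consecutive intervals, numbered from $0$, of lengths $1-\varepsilon,\varepsilon\beta_1(\xi),\ldots,\varepsilon\beta_{l+2}(\xi)$. Set $u^{m,\xi}(t)=u^{m,j}(t)$ when $\theta^m(t)$ lies in the $j$-th interval. This control is continuous in measure with respect to $\xi$, so its solution is continuous in $\xi$.

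The selection rule is jointly continuous in $\xi$ and the enlarged control at the base point, and wherever $\theta$ is not a division point. Under $\hat\mu$, almost surely all entries of the tree are such points. Hence, whenever $\xi_m\to\xi$, the trees of $u^{m,\xi_m}$ converge to $\mu^\xi$. By Lemma 1 i), the solutions converge to $x^\xi$ uniformly in $\xi$. The claim is proved.

A hyperplane supporting $K$ at $0$ now gives $\lambda\ne0$ with $\lambda_0\le0$ and

$$\lambda Q_x(\tilde x(T))\,\delta x_\mu(T)\le0\qquad\forall\mu\in M(\eta).\qquad(12)$$

*Step 2: the integral condition.* After finitely many substitutions, the second equation of (4) expresses $\psi(t,\cdot)$ linearly and boundedly through values $\chi(s)$, $s\ge t$. The first equation is then a linear Volterra equation. So (4) has a solution.

Write $\delta x=\delta x_\mu$ and $\zeta(t,\omega)=F_x(t,\tilde x,\omega)\delta x$. Let $\bar\zeta(t,y)$ be the mean of $\zeta$ under $\tilde\mu_t$ conditioned on $F=y$. It vanishes for $t<0$. By the chain rule and the choice of $\tilde\mu$, the mean of $\zeta$ conditioned on $w(t,\omega)=w$ equals

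$$\tilde f_{x_1}(t,w)\delta x(t)+\tilde f_{x_2}(t,w)\delta x(\tau(t))+\sum_i\tilde f_{y_i}(t,w)\,\bar\zeta(\eta_i(t),y_i).$$

Multiply by $\psi(t,\tilde f(t,w))$ and integrate against $\tilde\pi_t(dw)\,dt$. Using (3), we get

$$\int_J\!\int\psi\bar\zeta\,d\tilde\nu_t\,dt=\int_J\big[B_1\delta x+B_2\,\delta x(\tau)\big]dt+\sum_i\int_J\!\int C_i(t,y)\bar\zeta(\eta_i(t),y)\,\tilde\nu_{\eta_i(t)}(dy)\,dt .$$

After changes of variables, (4) turns the right side into

$$-\int_J\dot\chi\,\delta x\,dt+\int_J\!\int(\psi-\chi)\bar\zeta\,d\tilde\nu_t\,dt .$$

Hence $\int_J\big[\dot\chi\,\delta x+\chi\int\zeta\,d\tilde\mu_t\big]dt=0$. Together with (11), this gives

$$\chi(T)\delta x(T)=\int_J\chi(t)\int F(t,\tilde x,\omega)(\mu_t-\tilde\mu_t)(d\omega)\,dt .$$

Put $L(\pi)=\int_J\chi(t)\int\tilde f(t,w)\pi_t(dw)\,dt$. By (12) and Lemma 1 ii),

$$L(\pi)\le L(\tilde\pi)\quad\text{for every }\pi\text{ consistent with }\tilde x.\qquad(13)$$

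*Step 3: the potentials.* Apply Lemma 3 with $Z=Y$ and $b=\tilde f$. Together with (13), it gives a constant $C$ such that

$$L(\pi)-C\Delta(\pi)\le L(\tilde\pi)\quad\text{for every family }\pi\text{ on }W.\qquad(14)$$

Let $\mathcal P$ be the convex set of tuples $P=(P_1,\ldots,P_k)$ that are measurable in $t$, $C$-Lipschitz in $y$ and zero at $y=0$. Give it the topology of weak-star convergence of $P_i(\cdot,y)$ in $L_\infty(J)$, for $y$ in a countable dense subset of $Y$. Then $\mathcal P$ is compact. Consider

$$\Lambda(\pi,P)=L(\pi)+\sum_i\int_J\!\int P_i(t,y)\,\big(\nu_{\eta_i(t)}-\pi^i_t\big)(dy)\,dt .$$

This function is affine in each argument, and continuous in $\pi$ by (F1). It is also continuous in $P$. Indeed, replacing $y$ by the nearest point of a fine finite net gives a continuous function of $P$ and changes $\Lambda$ uniformly little. By (F2), $\inf_P\Lambda(\pi,P)=L(\pi)-C\Delta(\pi)$.

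The minimax theorem for separately continuous, separately affine functions on compact convex sets [12] and (14) give $P\in\mathcal P$ with

$$\Lambda(\pi,P)\le L(\tilde\pi)=\Lambda(\tilde\pi,P)\qquad\text{for all }\pi .$$

A change of variables shows that

$$\Lambda(\pi,P)=\int_J\!\int H(t,w)\,\pi_t(dw)\,dt+\sum_i\int_{\{\eta_i<0\}}P_i\big(t,\dot\varphi(\eta_i(t))\big)dt,\qquad(15)$$

and the last sum does not depend on $\pi$. Replace $\tilde\pi_t$ by $\delta_w$ on an arbitrary measurable set, with $w$ in a countable dense subset of $W$. We obtain $\int H(t,w)\tilde\pi_t(dw)=\max_WH(t,\cdot)$ for almost all $t$. This is the maximum condition.

*Step 4: sufficiency.* Under the additional assumptions $\chi$ is constant, and consistency does not depend on the curve. For an admissible generalized element $(x,\pi)$, formula (15) and the maximum condition give

$$\lambda_0\big[q^0(x(T))-q^0(\tilde x(T))\big]=L(\pi)-L(\tilde\pi)=\Lambda(\pi,P)-\Lambda(\tilde\pi,P)\le0 .\qquad∎$$

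We close with the relation to earlier work. The starting point is [1], which treats one delay and the right-hand side $A(t,v)y+f_0$, with a condition for $v$ that is linearized over a convex set. For ordinary elements, (4) is the adjoint system of [1], its second equation being read as an equation for $\psi$ itself. For quasi-linear $f$, changing the control in (13) on an interval shorter than $h$ shows that $\psi f$ is maximized jointly in $(u,v)$. The free initial and final moments and the variable initial data of [1] are not treated here, and our local optimality refers to a uniform neighbourhood of the trajectory.

The failure of the classical maximum principle for nonconvex neutral systems is known; see [8]. For delays in the control, a relaxation that prescribes only marginal distributions, as (3) does, was proposed by Warga. Rosenblueth and Vinter [4] showed that for fixed delays it is in general too large, and the exact closure for fixed delays was studied in [5], [6]. Theorems 1 and 2 show that a relaxation of this kind is exact for perturbed delays and for generic fixed delays, even when it acts on the velocities of a nonlinear neutral equation. Integral maximum conditions for incommensurable constant control delays are given in [7]. Continuity of extremals with respect to constant delays is studied in [9].

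Step 1 of the last proof follows the schemes of [2] and [3]. The matching of colours in Lemma 4 was suggested by the theory of loosely Bernoulli extensions [14], and the rapidly decreasing scales are used as in [15]. Condition (3) and the potentials $P_i$ have finite analogues in the local consistency relaxation of graphical models and its dual [16]. Whether Theorem 1 holds with $C^2$-small perturbations for arbitrary smooth delays is left open.
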